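# Size versus Tightness of Upper Bounds for Products of Positive Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive arithmetic intervals give the concave envelope of the product of $p$ variables over $[0,1]^p$ with $O(p)$ inequalities. We prove that over $[1,2]^p$ every linear, second-order cone or semidefinite formulation of size $O(p)$ exceeds the concave envelope at some point by a factor $2^{\Omega(p)}$. Size is the total dimension of the cones. For $2\le K\le 2^{p/2}$, the least size that guarantees a factor $K$ is $\Theta(p\log(p/\log_2K))$. We also give lower and upper bounds for general boxes with positive lower bounds, in terms of an effective number of variables.

**Key words:** Concave envelopes, Multiplicative programs, Extended formulations, Lower bounds

## 1. Introduction

We study how large a convex relaxation must be in order to give a good upper bound on the monomial

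$$\varphi^p(y):=\prod_{j=1}^p y_j,\qquad y\in H:=\prod_{j=1}^p[y_j^L,y_j^U].\tag{1}$$

Such bounds are needed when a product is maximized, or enters a minimization with a negative coefficient.

Ryoo and Sahinidis [17] proved that the recursive arithmetic interval scheme `rAI`, which applies McCormick's inequalities [13] $p-1$ times, gives both envelopes of (1) when all $y_j^L=0$. They also observed that it has size $O(p)$. Branching, however, creates positive lower bounds. We call $H$ *positive* if $0<y_j^L<y_j^U$ for all $j$, and we ask whether some scheme of size $O(p)$ remains nearly exact on positive boxes.

Luedtke, Namazifar and Linderoth [12] showed that `rAI` is exact on boxes symmetric about the origin and can be weak on other boxes. The case $p=3$ is analyzed in [14, 18]. Lee, Skipper and Speakman [10] describe the convex hull on nonnegative boxes with at most one positive lower bound. On a positive cube, the convex envelope has only $p$ linear pieces, whereas the concave envelope has $p!$ [19, 1].

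For *exact* formulations of this concave envelope, general results apply. Goemans' face count [8] shows that $\Omega(p\log p)$ linear inequalities are necessary, and sorting networks attain this order [8, 9]. Fawzi and Safey El Din [7] extend the count to conic formulations by means of the degree of an algebraic boundary. Neither the number of faces nor the degree is preserved under approximation. To our knowledge, no superlinear lower bound was known for approximating the envelope.

To state our results, number the variables so that $a_j:=\log(y_j^U/y_j^L)$ is nonincreasing, and put

$$A:=\sum_{j=1}^pa_j,\qquad \Lambda=\Lambda(A):=\min\{A,A^2\},\qquad n(k):=\min\Big\{n:\sum_{j>n}a_j\le \frac Ak\Big\}.$$

The *error* of a concave overestimator is the supremum over $H$ of the logarithm of its ratio to the concave envelope. The error of `rAI` is at most $2\Lambda$. For every positive box and every integer $k\ge2$, we prove the following.

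- Error $\Lambda/k$ is achieved by a linear formulation of size $2p+O((n(30k)+k^2)\log k)$ (Theorem 1).
- If $n(k)\ge k^7$, then error $\Lambda/k^7$ requires size $\Omega(n(k)\log k)$, even with second-order and semidefinite cones (Theorem 3). This is our main result.

On every positive cube, the least size for error $\Lambda/k$ is consequently $\Theta(p\log k)$ for $2\le k\le p$ (Theorem 4). For large $p$, a formulation of size $O(p)$ can therefore improve the error of `rAI` on a cube by at most a constant factor.

The lower bound counts connected components, following Ben-Or [3]; see [6] for lower bounds on approximate computation in his model. The difficulty is that approximation can merge the components. We keep them apart by intersecting with the equations of an expander code.

Section 2 defines formulations and constructs the new scheme. Section 3 proves the lower bounds and compares them with the construction. Section 4 concludes.

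## 2. Upper Bounding Schemes

### 2.1. SIZE AND ERROR

A *formulation* of a function $f:H\to\mathbb R$ is a system

$$E(y,z,w)=0,\qquad G(y,z,w)\in\mathcal K,\tag{2}$$

whose solution set projects onto $H$ in the variables $y$, and in which $f(y)$ is the supremum of the feasible values of $z$. The maps $E$ and $G$ are affine, with arbitrary real coefficients. The cone $\mathcal K$ is a product of half-lines, second-order cones and positive semidefinite cones. The formulation is *linear* if only half-lines occur.

The *size* of (2) is $N:=\dim\mathcal K$. A linear inequality counts $1$, and a semidefinite block of order $d$ counts $d(d+1)/2$. Equations and auxiliary variables $w$ are not counted. We always have

$$N\ge p.\tag{3}$$

Indeed, $H$ is bounded, so a direction that leaves $E$ and $G$ unchanged leaves $y$ unchanged. Hence $y$ is an affine function of $G$ on the solution set.

A formulation has *error at most* $\varepsilon$ if $conc_{\varphi^p}\le f\le e^{\varepsilon}conc_{\varphi^p}$ on $H$, where $conc$ denotes the concave envelope.

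From now on $H$ is positive. We substitute $x_j=(y_j-y_j^L)/(y_j^U-y_j^L)$ and divide $\varphi^p$ by $\prod_jy_j^L$, which changes neither size nor error. At a vertex $x$ of $[0,1]^p$, the product now equals $e^{a\cdot x}$. The product is multilinear and supermodular, so its concave envelope is the Lovász extension of these values [11, 19]:

$$\Phi_a(x)=\int_0^1e^{\nu_{a,x}(t)}\,dt,\qquad \nu_{a,x}(t):=\sum_{j:\,x_j>t}a_j.\tag{4}$$

The function $\Phi_a$ is the minimum of finitely many affine functions. We call $a_j$ the *weight* of $x_j$, and $\nu_{a,x}$ the *profile* of the weighted list $x$. Note that $\int_0^1\nu_{a,x}=a\cdot x$. In (4), setting a variable to zero deletes its weight, and setting several variables equal adds their weights.

REMARK 1. The upper bounding part of `rAI` has size less than $4p$. Chaining one McCormick inequality from each multiplication shows that, for a suitable order of the variables,

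$$\overline\varphi^p_{\mathtt{rAI}}\le1+\sum_j(e^{a_j}-1)e^{a_1+\dots+a_{j-1}}x_j\le\min\{e^A,\;1+e^A\,a\cdot x\}.$$

Since $\Phi_a\ge1+a\cdot x$, the error is at most $\min\{A,(e^A-1)A\}\le2\Lambda$.

The next lemma lets us perturb profiles.

LEMMA 1. *Let $A>0$ and $\varepsilon,\eta\in[0,1]$. For each $x$ in a cube, let $\nu_x,\nu'_x:[0,1]\to[0,2A]$ be step functions with $|\nu_x-\nu'_x|\le\eta A$. Suppose that $\ell(x):=\int_0^1(\nu_x-\nu'_x)$ is linear. Put $g=\int_0^1e^{\nu_x}$ and $g'=\int_0^1e^{\nu'_x}$. If $g\le f\le e^{\varepsilon\Lambda}g$, then*

$$g'\le f'\le e^{15(\varepsilon+\eta)\Lambda}g'$$

*for some $f'$ that is a positive multiple of $f$ plus an affine function.*

*Proof.* If $A\ge1$, take $f'=e^{\eta A}f$.

Let $A<1$. On $[0,2A]$, the derivative of $e^s-s$ lies between $0$ and $e^{2A}-1\le7A$. Hence $|g-g'-\ell|\le7\eta A^2$. Also,

$$0\le f-g\le(e^{\varepsilon A^2}-1)e^2\le15\varepsilon A^2.$$

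Thus $f':=f-\ell+7\eta A^2$ satisfies $0\le f'-g'\le15(\varepsilon+\eta)A^2$. The claim follows because $g'\ge1$. □

A formulation of $f$ gives one of $f'$ with the same cone.

### 2.2. SORTING AND COMPRESSION (Sort)

The scheme `Sort` repeatedly sorts short lists and halves them, as in the selection algorithm of Munro and Paterson [16]. We halve by averaging, so that the whole computation can be written as a linear program.

For a list $s\in\mathbb R^b$ and an integer $d\ge1$, define $D_ds\in\mathbb R^d$ by

$$(D_ds)_i:=d\int_{(i-1)/d}^{i/d}s_{\lceil b\theta\rceil}\,d\theta .$$

To *compress* a list of $b$ entries of common weight $\omega$ to length $d$, sort it in nonincreasing order, apply $D_d$, and give each output the weight $b\omega/d$.

Compression preserves the integral of the profile. It changes each value of the profile by at most one output weight. To see this, suppose that a fraction $\theta$ of the inputs exceed $t$. Then output $i$ exceeds $t$ if $i/d\le\theta$, and does not if $(i-1)/d\ge\theta$.

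Given $k$, put $n:=n(30k)$ and $B:=420k$. Let $h$ be the least integer with $P:=4^hB\ge\max\{2n,B^2\}$, and put $\mu:=2A/P$. Then $P=O(n+k^2)$.

**Step 1.** Discard the variables $j>n$. Split each remaining $x_j$ into $\lceil a_j/\mu\rceil$ copies that share its weight equally. There are at most $n+P/2\le P$ copies, each of weight at most $\mu$. Add entries of value and weight zero until there are $P$.

**Step 2.** Order the entries by weight and cut them into blocks of length $B$. In each block, lower all weights to $d\mu/B$, where $d\in\{0,\dots,B\}$ is the largest integer for which no weight increases.

**Step 3.** Compress each block to its length $d$, or empty it if $d=0$. Refill it to length $B$ with entries of value zero and weight $\mu$.

**Step 4.** For $i=0,\dots,h-1$, we have $4^{h-i}$ blocks of length $2^iB$, with entries of weight $2^i\mu$. Compress each block to half its length and concatenate the results in fours.

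One block remains. Let $s_1\ge s_2\ge\cdots$ be its entries, $\bar\mu$ their weight, and $\tilde\nu_x$ its profile. Define

$$g(x):=\int_0^1e^{\tilde\nu_x(t)}dt=1+\sum_i\big(e^{i\bar\mu}-e^{(i-1)\bar\mu}\big)s_i.\tag{5}$$

THEOREM 1. *For every positive box and every integer $k\ge2$, there is a linear formulation with error at most $\Lambda/k$ and size $2p+O((n(30k)+k^2)\log k)$. The implied constant is absolute.*

*Proof.* We first bound the change of the profile in the supremum norm.

- Step 1 changes it by at most $A/(30k)$.
- In Step 2, lowering each weight to the minimum of its block removes at most $B\mu$ in total, because the ranges of the blocks sum to at most $\mu$. Rounding removes at most $\mu$ per block. The change is at most $B\mu+P\mu/B\le4A/B$.
- Step 3 changes it by at most $P\mu/B=2A/B$.
- Step 4 changes it by at most $\sum_i4^{h-i}2^{i+1}\mu\le8A/B$.

Therefore $|\tilde\nu_x-\nu_{a,x}|\le A/(15k)$. Moreover, $\int_0^1\tilde\nu_x$ is linear in $x$, since the weights in Steps 1 and 2 do not depend on $x$ and the later steps preserve the integral. Lemma 1, with $f=g$ and $\varepsilon=0$, turns $g$ into an overestimator of error at most $\Lambda/k$. It remains to formulate $g$.

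We replace each sorting operation by Goemans' relaxed sorting network [8]. A comparator with inputs $s,t$ and outputs $s',t'$ becomes

$$s'\ge s,\qquad s'\ge t,\qquad s'+t'=s+t.$$

The sorted list is a feasible output. Every feasible output has the same total as the input, and its $i$th prefix sum is at least the sum of the $i$ largest inputs. For the latter claim, mark these $i$ inputs and move the marks as the network would move the ones of a $0$–$1$ input. The sum on the marked wires never decreases, and the marks end on the first $i$ outputs.

Recall that one list *majorizes* another if their totals agree and, for every $i$, its $i$ largest entries have at least as large a sum. This relation is preserved by concatenation. Each prefix sum of $D_ds$ is a nonnegative combination of prefix sums of $s$, and its total is $d/b$ times that of $s$. By induction, each block in a feasible solution of the linear system majorizes the block computed by Steps 1–4.

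Pass the last block through one more relaxed network, and let $z$ be the right side of (5) evaluated at its output. The coefficients in (5) increase with $i$, so summation by parts gives $z\le g(x)$. The true computation attains equality. Together with $0\le x\le1$, this is a formulation of $g$.

A list of length $b$ can be sorted with $O(b\log b)$ comparators [2]. The networks thus have total size

$$O\Big(P\log B+\sum_{i=0}^h2^{-i}P\log(2^iB)\Big)=O(P\log B).\qquad\square$$

REMARK 2. On a cube all weights are equal. A single relaxed network then gives the known exact formulation of size $O(p\log p)$ [8, 9].

## 3. Lower Bounds on the Size of a Scheme

### 3.1. LINEAR FORMULATIONS OVER $[1,2]^p$

We begin with a special case in which a refinement of the face count of [8] gives explicit constants.

THEOREM 2. *Suppose that $f$ has a linear formulation of size $N$ and that $conc_{\varphi^p}\le f\le K\,conc_{\varphi^p}$ on $[1,2]^p$. Then*

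$$\log_2\big(Kp(p+2)\big)\ge\frac pe\,2^{-N/p}.$$

*Proof.* The polyhedron (2) has at most $2^N$ nonempty faces, and so does its projection to $(x,z)$. Hence the cube is covered by at most $2^N$ polytopes on each of which $f$ is affine.

For a permutation $\pi$, put $x^\pi_j:=2^{-\pi(j)}$. By (4), $\Phi_a(x^\pi)=1+p/2$. Fix one of the polytopes, and suppose that the set $\Pi$ of permutations whose points it contains is nonempty. Put $d_j:=\min_{\pi\in\Pi}\pi(j)$, and relabel so that $d_1\le\dots\le d_p$.

Averaging $p$ points that attain these minima gives a point $\bar x$ with $\bar x_j\ge2^{-d_j}/p$ for all $j$. By (4) and the affinity of $f$,

$$2^{i-d_i}/p\le\Phi_a(\bar x)\le f(\bar x)\le K(1+p/2),\qquad i=1,\dots,p.$$

So every $\pi\in\Pi$ satisfies $\pi(i)\ge i-\Delta$, where $\Delta:=\log_2(Kp(p+2))-1$. If we choose $\pi(p),\pi(p-1),\dots$ in turn, there are at most $\Delta+1$ choices each time. Therefore $(p/e)^p\le p!\le2^N(\Delta+1)^p$. □

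### 3.2. CONIC FORMULATIONS OVER A POSITIVE BOX

A conic formulation need not be affine on any region, so the general case needs a different argument.

THEOREM 3. *There is an absolute constant $\kappa>0$ with the following property. Let $H$ be a positive box, and let $k\ge2$ be an integer with $n(k)\ge k^7$. Then every formulation with error at most $\Lambda/k^7$ has size at least $\kappa\,n(k)\log k$.*

By (3), we may assume that $k$ exceeds any fixed absolute constant, and we do so throughout this subsection. We write $n:=n(k)$ and fix

$$\gamma:=10^{-6},\qquad\delta:=\gamma/13.$$

The first lemma makes the weights regular.

LEMMA 2. *Under the hypotheses of Theorem 3, a formulation of size $N$ with error at most $\Lambda(A)/k^7$ yields one of size $N$ for an instance of the following form. There are $m=bk\ge n/3$ variables, arranged in $b$ rows of length $k$. Every variable in row $i$ has weight $\bar a_i$, where $\bar a_1\le\dots\le\bar a_b\le2k\bar a_1$. The error is at most $225k^{-5}\Lambda(\bar A)$, where $\bar A$ is the total weight.*

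*Proof.* Put $\theta:=A/(nk)$. We claim that there are at least $n/2$ disjoint groups of variables, each of total weight in $[\theta,2k\theta]$.

If $a_n\ge\theta$, take the singletons $\{j\}$ with $n/2<j\le n$, and use $a_j\le A/j$. Otherwise the weights $a_n,\dots,a_p$ are all below $\theta$, and by the minimality of $n$ their sum exceeds $n\theta$. Pack them greedily into groups of weight in $[\theta,2\theta)$, leaving less than $\theta$ unused. This produces more than $(n-1)/2$ groups, which proves the claim.

Keep $m=bk$ groups, where $b:=\lfloor n/(2k)\rfloor$, so that $m\ge n/3$. Set the variables within each group equal, and set all others to zero. As $\bar A\ge m\theta\ge A/(3k)$, the error is at most $9k^{-5}\Lambda(\bar A)$.

Sort the $m$ weights, cut them into rows of length $k$, and replace each weight by the average of its row. The total weight is unchanged. The ranges of the rows sum to at most $2k\theta$, so the weight vector changes in the $\ell_1$ norm by at most

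$$2k^2\theta\le2k^2\bar A/m\le6k^{-5}\bar A.$$

Apply Lemma 1 with $\varepsilon=9k^{-5}$ and $\eta=6k^{-5}$. □

We now work with this instance. We write $A$ for its total weight, $\Lambda$ for $\Lambda(A)$, $\Phi$ for its envelope, and $f$ for the formulated function. Thus

$$\Phi\le f\le K\Phi,\qquad K:=\exp(225k^{-5}\Lambda).$$

Put $\alpha_i:=\bar a_i/A$. Then $k\sum_i\alpha_i=1$ and $1/(2km)\le\alpha_i\le2k/m$.

Call the first $\lfloor\delta b\rfloor$ rows *free*. They contain $r$ variables, where $\delta m/2\le r\le\delta m$. A vector $v=(v_{il})\in\mathbb R^r$ assigns a number to each of them. Extend $v$ to the other rows by $v_{il}:=l-1$, and define

$$\omega_i:=k\Big(\alpha_1+\dots+\alpha_{i-1}+\frac{\alpha_i}2\Big),\qquad u_{il}:=\frac{v_{il}+\omega_i}k,\qquad x_{il}(v):=\frac{e^{-Au_{il}}-e^{-A}}{1-e^{-A}}.\tag{6}$$

The $\alpha_i$ are nondecreasing, so $0\le\omega_i\le i/b\le\delta$ for every free row.

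Let $\Omega$ be the set of $v\in\mathbb R^r$ for which every $u_{il}$ lies in $[0,1]$ and every row sums to $k(k-1)/2$. Let $\mathcal P\subset\Omega$ consist of the vectors in which every row is a permutation of $0,\dots,k-1$. The next lemma shows that a point of $\Omega$ with a small envelope value is nearly integral on average.

LEMMA 3. *The function $\Phi(x(v))$ has a constant value $\tau$ on $\mathcal P$. If $v\in\Omega$ and $\Phi(x(v))\le K\tau$, then*

$$\sum_{i\text{ free}}\ \sum_{l=1}^k\operatorname{dist}(v_{il},\mathbb Z)\le2\delta r.\tag{7}$$

*Proof.* For $v\in\Omega$ and $s\in[0,1]$, put

$$F_v(s):=\sum_{(i,l):\,u_{il}<s}\alpha_i,\qquad h_v(s):=F_v(s)-s.$$

The substitution $t=(e^{-As}-e^{-A})/(1-e^{-A})$ in (4) gives

$$\Phi(x(v))=\frac A{1-e^{-A}}\int_0^1e^{Ah_v(s)}ds.\tag{8}$$

For $v\in\mathcal P$, the points $u_{il}$ are the midpoints of a fixed partition of $[0,1]$ into intervals, and the interval around $u_{il}$ has length $\alpha_i$. Hence $h_v$ is the same sawtooth function $h_0$ for all $v\in\mathcal P$. This proves the first assertion.

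The function $h_0$ has mean zero, and $|h_0|\le k/m\le k^{-5}$. By convexity of the exponential and the inequality $\cosh t\le\exp\min\{t,t^2\}$ for $t\ge0$,

$$\int_0^1e^{Ah_0}\le\cosh(Ak^{-5})\le\exp(k^{-5}\Lambda).$$

Now let $v$ satisfy the hypotheses. By (8), $\int_0^1e^{Ah_v}\le e^{\varepsilon\Lambda}$ with $\varepsilon:=226k^{-5}\le1$. Since $\int_0^1F_v=\sum_{i,l}\alpha_i(1-u_{il})$ depends only on the row sums, $h_v$ also has mean zero.

Put $\beta:=\min\{A,1\}$, so that $\Lambda=A\beta$. We have $|\beta h_v|\le1$, and $e^t\ge1+t+t^2/3$ for $t\ge-1$. Together with Jensen's inequality, this gives

$$1+\frac{\beta^2}3\int_0^1h_v^2\le\int_0^1e^{\beta h_v}\le\Big(\int_0^1e^{Ah_v}\Big)^{\beta/A}\le e^{\varepsilon\beta^2}\le1+2\varepsilon\beta^2.$$

Consequently

$$\int_0^1|h_v-h_0|\le\sqrt{6\varepsilon}+k^{-5}\le38k^{-5/2}.\tag{9}$$

Consider the $k$-Lipschitz function $\psi(s):=\operatorname{dist}(ks,\mathbb Z+[0,\delta])$. We have

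$$\sum_{i,l}\alpha_i\psi(u_{il})=\psi(1)-\int_0^1\psi'F_v.$$

Subtract the same identity for a point of $\mathcal P$. The rows that are not free cancel, and $\psi$ vanishes at the free coordinates of that point. By (9),

$$\sum_{i\text{ free}}\sum_l\alpha_i\psi(u_{il})\le38k^{-3/2}.$$

Since $\alpha_i\ge1/(2km)$ and $k$ is large,

$$\sum_{i\text{ free}}\sum_l\psi(u_{il})\le76mk^{-1/2}\le\delta r.$$

Finally, $\omega_i\in[0,\delta]$ implies $\operatorname{dist}(v_{il},\mathbb Z)\le\psi(u_{il})+\delta$, and (7) follows. □

Condition (7) alone does not separate the points of $\mathcal P$, since it allows a few coordinates at a time to move freely. The next lemma supplies sparse equations that forbid such moves. It is a version of the null-space property of expanders due to Berinde et al. [5, Theorem 1 and Lemma 16]. We adapt their argument to obtain the form we need.

LEMMA 4. *For every $r\ge2$, there is a nonnegative integer $\lfloor r/2\rfloor\times r$ matrix $M$, with all column sums equal to $8$, such that $Md=0$ and $|S|\le\gamma r$ imply $\sum_{j\notin S}|d_j|\ge\|d\|_1/3$.*

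*Proof.* For each column, throw $8$ balls independently and uniformly into $\lfloor r/2\rfloor\ge r/3$ bins, and let $M$ record the counts. If the balls of $t$ columns occupy fewer than $6t$ bins, then at least $2t$ of them land in a bin already occupied by another of these balls. For $t\le\gamma r$, the probability that this happens for some $t$ columns is at most

$$\Big(\frac{er}t\Big)^t2^{8t}\Big(\frac{24t}r\Big)^{2t}\le0.41^t.$$

The sum over $t\ge1$ is less than $1$. We can therefore fix an outcome in which any $t\le\gamma r$ columns occupy at least $6t$ bins.

List the columns of $S$, and their balls, in order of nonincreasing $|d_j|$. Let $q_j$ be the number of balls of column $j$ that fall in a bin occupied earlier in this list. The first $t$ of the $q_j$ sum to at most $2t$. Summation by parts gives $\sum_{j\in S}q_j|d_j|\le2\|d_S\|_1$, where $d_S$ is $d$ with the entries outside $S$ set to zero. The triangle inequality in each bin now yields

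$$\|Md_S\|_1\ge\sum_{j\in S}(8-2q_j)|d_j|\ge4\|d_S\|_1.$$

On the other hand, $\|Md_S\|_1=\|M(d-d_S)\|_1\le8\|d-d_S\|_1$. Thus $\|d_S\|_1\le2\|d-d_S\|_1$. □

The last lemma is a consequence of conic duality.

LEMMA 5. *Let $f$ have a formulation of size $N$. The affine functions $\ell$ with $\ell\ge f$ on the cube form the projection of a set defined by equations of degree at most two, in the coefficients of $\ell$ and at most $N+1$ further real variables.*

*Proof.* Replace $\mathcal K$ by its smallest face containing all feasible values of $G$, and add equations that confine $G$ to the span of this face. The face is linearly isomorphic to a cone of the permitted type. We may thus assume that $G$ lies in the interior of $\mathcal K$ at some feasible point.

The cone $\mathcal K$ is self-dual. By strong duality under strict feasibility [4], $\ell\ge f$ holds if and only if there are $s\in\mathcal K$ and $s_0\ge0$ such that

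$$\ell(x)-z=s_0+\langle s,G(x,z,w)\rangle\qquad\text{whenever }E(x,z,w)=0.$$

This is a finite system of linear equations in $(\ell,s,s_0)$. Finally, $\mathcal K\times\mathbb R_+$ is the image of a real space of the same dimension under a quadratic map. Use $\zeta\mapsto\zeta^2$ for half-lines and symmetric matrices, and $(\zeta_0,\zeta)\mapsto(\zeta_0^2+\|\zeta\|_2^2,\,2\zeta_0\zeta)$ for second-order cones. □

*Proof of Theorem 3.* Take $M$ from Lemma 4, and put $\rho:=\lfloor r/2\rfloor$. For $v\in\mathcal P$, the vector $Mv$ is nonnegative and integral, with sum $4r(k-1)$. It therefore takes at most $\binom{4rk}{\rho}\le(12ek)^{r/2}$ values. Since $|\mathcal P|=(k!)^{r/k}\ge(k/e)^r$, there is a vector $\sigma$ for which

$$Y:=\{v\in\mathcal P:Mv=\sigma\}\quad\text{satisfies}\quad|Y|\ge(k/250)^{r/2}.\tag{10}$$

Define

$$W:=\{v\in\Omega:\ Mv=\sigma,\ \text{and }\ell(x(v))\le K\tau\text{ for some affine }\ell\ge f\}.$$

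Every point of $W$ satisfies (7), because $f\ge\Phi$. Also $Y\subseteq W$: for $v\in Y$, let $\ell$ be $K$ times an affine piece of $\Phi$ that is active at $x(v)$.

We first show that $W$ has at least $|Y|$ connected components. Fix $v^0\in Y$. Suppose that $v\in W$ and that $d:=v-v^0$ has $\|d\|_1=\gamma r/2$. The set $S$ of coordinates with $|d_j|>1/2$ has at most $\gamma r$ elements. Outside $S$, the distance from $v_j$ to $\mathbb Z$ equals $|d_j|$. By Lemma 4, these distances sum to at least $\gamma r/6>2\delta r$, contradicting (7). So $W$ misses the $\ell_1$ sphere of radius $\gamma r/2$ about $v^0$.

Every other point of $Y$ lies outside this sphere. Its difference from $v^0$ is a nonzero integer vector in the kernel of $M$, and by Lemma 4 such a vector has more than $\gamma r$ nonzero entries. Distinct points of $Y$ therefore lie in distinct components of $W$.

We next describe $W$ by quadratic equations. Use the coordinates $\xi_{il}:=e^{-Au_{il}}$ for the free variables. The map $v\mapsto\xi$ is a homeomorphism onto the open positive orthant, and $x$ is affine in $\xi$. Besides these $r$ variables, we need the following.

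- The condition $0\le u_{il}\le1$ says that $x_{il}(1-x_{il})$ is a square. This takes $r$ variables and also forces $\xi>0$.
- The row sums and the equations $Mv=\sigma$ prescribe the values of monomials in $\xi$ whose degrees sum to $9r$. Introducing partial products takes at most $9r$ variables.
- The condition $\ell\ge f$ takes at most $(m+1)+(N+1)$ variables, by Lemma 5.
- The condition $\ell(x)\le K\tau$ takes one squared slack variable.

Hence $W$ is a continuous image of a set defined by equations of degree at most two in $V\le N+m+11r+3\le N+2m$ real variables. Milnor's theorem [15] states that such a set has at most $2\cdot3^{V-1}$ connected components, whatever the number of equations. By (10),

$$(N+2m)\log3\ge\frac r2\log\frac k{250}.$$

We have $m\le N$ by (3), and $r\ge\delta m/2\ge\delta n/6$. It follows that $N\ge\kappa\,n\log k$ for an absolute constant $\kappa>0$. □

### 3.3. COMPARISON OF THE BOUNDS

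For $\lambda\ge1$, call a positive box *$\lambda$-balanced* if $a_1\le\lambda A/p$. Positive cubes are $1$-balanced.

THEOREM 4. *Fix $\lambda\ge1$. On every $\lambda$-balanced box, the least size of a formulation with error at most $\Lambda/k$ is $\Theta(p\log k)$ for $2\le k\le\sqrt p$. On positive cubes, this holds for $2\le k\le p$. The constants depend only on $\lambda$, and linear formulations attain the bound.*

*Proof.* The upper bound follows from Theorem 1 when $k\le\sqrt p$, and from Remark 2 on cubes when $k>\sqrt p$.

For the lower bound, let $k\le p$ and put $k':=\lfloor(k/(2\lambda))^{1/7}\rfloor$. If $k'<2$, then $k<256\lambda$ and (3) suffices. Otherwise the first $n(k')$ weights sum to at least $A/2$, so

$$n(k')\ge p/(2\lambda)\ge(k')^7.$$

As $\Lambda/k\le\Lambda/(k')^7$, Theorem 3 gives size at least $\kappa p\log k'/(2\lambda)$. □

Taking $k$ to be a large constant gives the following comparison with `rAI`.

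COROLLARY 1. *For all $C,\lambda\ge1$ there is $\varepsilon>0$ such that, for all sufficiently large $p$, every formulation of size at most $Cp$ of an overestimator of $\varphi^p$ on a $\lambda$-balanced box has error at least $\varepsilon\Lambda$. This is at least $\varepsilon/2$ times the error of* `rAI`.

EXAMPLE 1. On $[1,2]^p$ with $p\ge2$, we have $\Lambda=p\log2$. A factor $K$ corresponds to $k=p/\log_2K$. For $2\le K\le2^{p/2}$, the least size is therefore $\Theta(p\log(p/\log_2K))$. Size $O(p)$ forces a factor $2^{\Omega(p)}$. Even the factor $2^{p^{0.99}}$ requires the same order of size as the exact envelope.

## 4. Conclusions

The linear-size description of the concave envelope in [17] does not extend to positive cubes, even approximately. On these cubes, and more generally on balanced boxes, `rAI` has the least error among formulations of size $O(p)$, up to a constant factor and for large $p$. In the ranges of Theorem 4, error $\Lambda/k$ costs $\Theta(p\log k)$, and second-order and semidefinite cones save at most a constant factor in total dimension.

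These results concern the worst point of the box, and the constant obtained in Theorem 3 is very small. The proof does not cover exponential cones, which underlie the logarithmic scheme of [17]. We do not know whether they permit smaller formulations.
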